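# Long-time limit of the minimum variance constrained estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the constrained full information estimator (CFIE) that Mishra, Chowdhary and Mehta obtained from the minimum variance duality. We ask what the CFIE converges to under persistent noise, and answer the question for stable linear systems. Suppose that the measurement noise is unbounded in every direction and that the constraint set contains no line. Then the weights placed on the measurements tend to zero almost surely, and the reported covariance tends to that of open-loop prediction. Outside a set of times of density zero, the true mean squared error is asymptotically no better. For Gaussian measurement noise and a compact constraint set, the reported advantage over open-loop prediction is asymptotic to an explicit constant divided by $\sqrt{\log\log t}$. For bounded noise, the limit is a filter that respects the constraint in the worst case.

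## 1 Introduction

When a state is known to lie in a convex set, one expects an estimator that uses this knowledge to do at least as well as the Kalman filter (KF). The expectation is strongest for a full information estimator, which keeps every measurement and is the benchmark for moving horizon approximations.

Most constrained estimators rest on the minimum energy duality. Their nominal stability is treated in [2] and their robustness in [3, 4]. Mishra, Chowdhary and Mehta [1] start from the minimum variance duality instead, and optimize the weights of a linear estimate subject to the estimate being admissible. A one-step version of this idea appears in [5]. The CFIE of [1] has a further ingredient, the *intermediate constraints*: the weights chosen now must also give admissible estimates when applied to the earlier data records. These constraints supply the monotonicity used in [1] to prove stability without noise. Under technical conditions, [1] also shows that the optimal cost converges in the presence of noise. The limit is not identified there, and we know of no later work that identifies it.

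The intermediate constraints resemble the sampled constraints of the scenario approach [6]. Consistency of that approach is studied in [7], with ergodic and infinite-dimensional versions in [8, 9] and bounds for dependent data in [10]. The CFIE falls outside the usual hypotheses. Its unknowns grow in proportion to its constraints, all constraints come from one sample path, and the $s$th constraint is a linear map of norm about $\sqrt s$. The optimizer can therefore use old measurements to cancel individual violations, and it is unclear whether the constraints force anything in the limit.

In this paper we determine their effect. Cancelling a violation at time $s$ costs about $1/s$, and the outcome is decided by the divergence of the harmonic series. The contributions are as follows:

- The weights and the reported covariance converge for every data sequence, without the technical conditions of [1] (Lemma 1).
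- The limit is almost surely admissible for every possible noise sequence. Under unbounded measurement noise, it is the KF along lines contained in the constraint set and the open-loop predictor in the orthogonal directions (Theorem 1).
- The limiting cost is an asymptotic lower bound on the true mean squared error at almost all times (Theorem 2).
- For Gaussian measurement noise, the rate of convergence is found with its exact constant (Theorem 3).

Section 2 states the problem and §3 rewrites the estimators as filters. The theorems are in §4, an example is in §5, and §6 concludes. Proofs are collected in two appendices.

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the $\ell^2$ norm of a sequence, and $\|\cdot\|_m$ for the $L^m$ norm of a random vector. The closed unit ball of $\mathbb R^d$ is $\mathbb B$. Sequences vanish at negative indices, and $(h*\nu)_s=\sum_ih_i\nu_{s-i}$. The letter $c$ denotes deterministic constants that do not depend on time and may change from line to line.

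## 2 Problem statement

Consider the system
$$x_{t+1}=Ax_t+w_t,\qquad y_t=Cx_t+\varsigma_t, \tag{1}$$
with $x_t\in\mathbb R^d$ and $y_t\in\mathbb R^q$. The sequences $(w_t)$ and $(\varsigma_t)$ are i.i.d. and centered, with covariances $Q\succeq0$ and $R\succ0$. The initial state has mean $\hat x_0^-$ and covariance $\Sigma_0^-$. These three sources of randomness are independent. Estimates must lie in a closed convex set $\mathcal X$.

**Assumption 1.** $A\mathcal X\subseteq\mathcal X$, $\hat x_0^-\in\mathcal X$, and $|A^i|\le c\beta^i$ for some $\beta\in(0,1)$.

The first two conditions come from [1]. The third is automatic if $Q\succ0$ and the state stays in a bounded set, because $\sum_{i<t}A^iQA^{i\top}\preceq\operatorname{Cov}(x_t)$.

The open-loop prediction $\bar x_t=A^t\hat x_0^-$ lies in $\mathcal X$ and tends to zero, so $0\in\mathcal X$. Its error covariance tends to
$$\Pi=\sum_{i\ge0}A^iQA^{i\top}.$$
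The KF reduces $\Pi$ to its steady-state error covariance $P$. The problem is to determine how much of this reduction the CFIE retains as $t\to\infty$.

## 3 Minimum variance estimators

### 3.1 Unconstrained estimator

Let $\nu_s=y_s-C\bar x_s$. Let $\mathcal H$ be the Hilbert space of square summable sequences $h=(h_i)_{i\ge0}$ in $\mathbb R^{d\times q}$, with $\langle g,h\rangle=\sum_i\operatorname{tr}(g_ih_i^\top)$. Set
$$Z_i(h)=A^i-\sum_{j=0}^ih_jCA^{i-j}.$$
The dual control and dual state of [1] are $\alpha_i=-h_i^\top$ and $z_i=Z_i^\top$. For deterministic $h$, the estimate $\bar x_t+(h*\nu)_t$ has error covariance
$$\Sigma_t(h)=Z_t\Sigma_0^-Z_t^\top+\sum_{i<t}Z_iQZ_i^\top+\sum_{i\le t}h_iRh_i^\top. \tag{2}$$
The stationary counterpart is $\Sigma_\infty(h)=\sum_{i\ge0}(Z_iQZ_i^\top+h_iRh_i^\top)$. Write $J_t=\operatorname{tr}\Sigma_t$ for $t\le\infty$. Then $\Sigma_\infty(0)=\Pi$, and the impulse response $h^{\rm kf}$ of the steady-state KF satisfies $\Sigma_\infty(h)\succeq\Sigma_\infty(h^{\rm kf})=P$ for all $h\in\mathcal H$.

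To express the filter output through the noise, put
$$\omega_0=(x_0-\hat x_0^-,\varsigma_0),\qquad \omega_s=(w_{s-1},\varsigma_s)\quad(s\ge1),$$
and let $\Omega_s=(\omega_s,\dots,\omega_0,0,\dots)$. For a square summable sequence $\Omega=(\mathsf w_i,\mathsf v_i)_{i\ge0}$, define
$$T_h\Omega=\sum_{i\ge0}\big[(A^i-Z_i(h))\mathsf w_i+h_i\mathsf v_i\big].$$
By (1) and Young's convolution inequality,
$$(h*\nu)_s=T_h\Omega_s,\qquad |T_h\Omega|\le c\|h\|\,\|\Omega\|. \tag{3}$$

### 3.2 Constrained estimator

Fix an integer $n\ge0$. In [1] it is the observability index, but its value plays no role here. For $t\ge n$, let $\mathcal K_t$ be the set of $h$ supported in $[0,t]$ such that
$$\bar x_s+(h*\nu)_s\in\mathcal X \tag{4}$$
for $s=n,\dots,t$. The constraints with $s<t$ are the intermediate ones. The estimator of [1] is
$$\text{CFIE:}\qquad h^t=\arg\min_{h\in\mathcal K_t}J_t(h),\qquad \hat x_t^{\rm cf}=\bar x_t+(h^t*\nu)_t,\qquad \Sigma_t^{\rm cf}=\Sigma_t(h^t).$$
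The minimizer exists and is unique, since $0\in\mathcal K_t$ and $R\succ0$.

The weights $h^t$ depend on the data, so $\Sigma_t^{\rm cf}$ need not be the error covariance. We call it the *reported* covariance and treat the true error separately.

Let $\mathcal K_\infty$ be the set of $h\in\mathcal H$ satisfying (4) for all $s\ge n$, and let $h^\infty$ be the minimizer of $J_\infty$ over $\mathcal K_\infty$.

**Lemma 1.** Under Assumption 1, for every measurement sequence,
$$\sup_t\|h^t\|\le c,\qquad \sum_{t>n}\|h^t-h^{t-1}\|^2\le c.$$
Moreover, $h^t\to h^\infty$ in $\mathcal H$ and $\Sigma_t^{\rm cf}\to\Sigma_\infty(h^\infty)$.

**Remark 1 (Terminal constraint only).** If (4) is imposed only at $s=t$, the estimate is the Euclidean projection of the KF estimate onto $\mathcal X$. The calculation is that of Gupta and Hauser [5]. Let $Y$ stack $\nu_t,\dots,\nu_0$ and have covariance $S$. Completing the square shows that, for $Y\ne0$, moving the KF estimate by $e$ raises the cost by $|e|^2/(Y^\top S^{-1}Y)$ at best. For $Y=0$, both estimates equal $\bar x_t$. When $x_t\in\mathcal X$, the projection is at least as accurate as the KF. The loss described below is therefore caused entirely by the intermediate constraints.

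## 4 Main results

Let $\mathcal W$ and $\mathcal V$ be the closed convex hulls of the supports of $w_0$ and $\varsigma_0$. Both contain the origin. The filters that are admissible in the worst case form the set
$$\mathcal K_{\rm rob}=\{h\in\mathcal H:\ T_h\Omega\in\mathcal X\text{ for all finitely supported }\Omega\text{ with entries in }\mathcal W\times\mathcal V\}.$$
Let $\pi$ be the orthogonal projector onto the largest subspace $\mathcal L$ contained in $\mathcal X$.

**Theorem 1.** Under Assumption 1, almost surely $\mathcal K_\infty\subseteq\mathcal K_{\rm rob}$. Furthermore:

(i) If $\mathcal V=\mathbb R^q$, then almost surely
$$h^t\to\pi h^{\rm kf},\qquad \operatorname{tr}\Sigma_t^{\rm cf}\to\operatorname{tr}(\pi P)+\operatorname{tr}((I-\pi)\Pi).$$
In particular, if $\mathcal X$ also contains no line, then $h^t\to0$ and $\Sigma_t^{\rm cf}\to\Pi$.

(ii) If $\hat x_0^-=0$ and $x_0\in\mathcal W$ almost surely, then $h^t$ converges almost surely to the minimizer of $J_\infty$ over $\mathcal K_{\rm rob}$.

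Part (i) covers Gaussian measurement noise, however small its covariance. In part (ii), with symmetric boxes for $\mathcal X$, $\mathcal W$ and $\mathcal V$, the limit solves a mixed $H_2/\ell^1$ problem of the kind studied in [11].

The next result shows that the loss is present in the true error as well.

**Theorem 2.** Under Assumption 1, for every $\varepsilon>0$ the set of times $t$ at which
$$\mathbb E|x_t-\hat x_t^{\rm cf}|^2\le\mathbb E J_\infty(h^\infty)-\varepsilon$$
has density zero. In particular, if $\mathcal V=\mathbb R^q$ and $\mathcal X$ contains no line, then
$$\liminf_{T\to\infty}\frac1T\sum_{t=n}^T\mathbb E|x_t-\hat x_t^{\rm cf}|^2\ge\operatorname{tr}\Pi.$$

The exact rate is obtained under one more assumption.

**Assumption 2.** The set $\mathcal X$ is compact and contains $0$ and $\hat x_0^-$ in its interior. The vectors $x_0$ and $w_0$ are bounded, and $\varsigma_0$ is Gaussian.

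Apart from the Gaussian condition, this is automatic when the state stays in a compact $\mathcal X$ and $Q,\Sigma_0^-\succ0$. Indeed, a nondegenerate law on $\mathcal X$ has its mean in the interior, and this applies to the initial and stationary laws. Define
$$W=\sum_{i\ge0}A^i\Pi C^\top R^{-1}C\Pi A^{i\top},\qquad \kappa=\max\{\operatorname{tr}(FW^{1/2}):F\in\mathbb R^{d\times d},\ F\mathbb B\subseteq\mathcal X\}.$$

**Theorem 3.** Under Assumptions 1 and 2, almost surely
$$\operatorname{tr}\Sigma_t^{\rm cf}=\operatorname{tr}\Pi-\frac{2\kappa+o(1)}{\sqrt{2\log\log t}}.$$

The constant $\kappa$ is positive unless $\Pi C^\top=0$. For the box $\prod_j[-b_j,b_j]$, maximizing row by row gives $\kappa=\sum_jb_j\sqrt{W_{jj}}$.

**Remark 2.** The convex hull of $t$ independent Gaussian vectors grows like $\sqrt{2\log t}$ [12, 13]. This suggests that the weights should shrink like $(\log t)^{-1/2}$. Theorem 3 shows that data-dependent weights do much better: the number of constraints $t$ is replaced by $\sum_{s\le t}1/s$. The proof cancels violations in successive rounds, in the spirit of the iterated truncation of Lyubarskii and Vershynin [14]. It reserves independent noise for each round, an idea known as sprinkling [15].

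## 5 An example

Let $A=1/2$, $C=1$ and $\mathcal X=[-1,1]$. Let $w_t=\pm1/2$ with equal probabilities, and let $x_0$ be uniform on $[-1/2,1/2]$. The state never leaves $\mathcal X$, and $\Pi=1/3$. Since $Q=1/4\ge\Sigma_0^-=1/12$, the hypotheses of the nominal stability result [1, Theorem 1] hold.

**Gaussian noise.** Here $W=4/(27R)$, and Theorem 3 gives
$$\Sigma_t^{\rm cf}=\frac13-\frac{4+o(1)}{\sqrt{54R\log\log t}}.$$
By Theorem 2, the long-run mean squared error is at least $1/3$ for every $R>0$. Simply clipping $y_t$ to $[-1,1]$ has mean squared error at most $R$.

**Uniform noise.** Let $\varsigma_t$ be uniform on $[-v,v]$, so that $R=v^2/3$. Theorem 1(ii) applies, with
$$\mathcal K_{\rm rob}=\Big\{h:\ \tfrac12\sum_i\Big|\sum_{j\le i}2^{j-i}h_j\Big|+v\sum_i|h_i|\le1\Big\}.$$
The filter with the single weight $h_0=1/(1+v)$ belongs to this set and has cost $2R/(1+v)^2$. The reported variance therefore converges to less than $2R$. Two noises with the same small variance thus produce very different limits.

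## 6 Conclusions and directions for future research

For stable systems, the intermediate constraints force the limiting CFIE to be admissible in the worst case. With unbounded measurement noise and a constraint set containing no line, this removes the whole benefit of the measurements. In the setting of Theorem 3, the approach to the limit is too slow for simulation to reveal it. Dropping the intermediate constraints avoids the loss (Remark 1). The moving horizon estimator of [1] does not impose them.

Two questions remain open. Theorem 2 is a lower bound, and we have not proved a matching upper bound on the true error. Also, systems with spectral radius at least one are not treated. These include the batch reactor of [1], whose matrix as printed has $\det(I-A)<0$.

## Appendix A. Proofs of §3

*Proof of Lemma 1.* Let $\tilde J_t$ be $J_t$ with $\Sigma_0^-$ replaced by zero. Let $g^t$ minimize $\tilde J_t$ over $\mathcal K_t$, with value $V_t$, and put $\mu=\lambda_{\min}(R)$. Comparison with $h=0$ gives $\mu\|g^t\|^2\le V_t\le\operatorname{tr}\Pi$. Strong convexity gives
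$$\tilde J_t(h)\ge V_t+\mu\|h-g^t\|^2,\qquad h\in\mathcal K_t. \tag{5}$$

For $t>u\ge n$, the truncation $h$ of $g^t$ to $[0,u]$ lies in $\mathcal K_u$, and $V_t\ge\tilde J_u(h)+\mu\|g^t-h\|^2$. The sequences $g^t-h$ and $h-g^u$ have disjoint supports, so (5) yields
$$\mu\|g^t-g^u\|^2\le V_t-V_u. \tag{6}$$
Thus $V_t$ is nondecreasing, and $g^t$ converges to some $g\in\mathcal K_\infty$. Fatou's lemma gives $J_\infty(g)\le\lim V_t$. Truncating $h^\infty$ gives $V_t\le J_\infty(h^\infty)$. Hence $g=h^\infty$.

Set $g^t=0$ for $t<n$, and let $\Delta_t=\|g^t-g^{t-1}\|$. By (6), $\sum_t\Delta_t^2\le c$. Since $g^{t-j-1}_{t-j}=0$, we have $|g^t_{t-j}|\le\Delta_t+\dots+\Delta_{t-j}$. Therefore
$$|Z_t(g^t)|\le c\beta^t+c\sum_{j=0}^t\beta^j(\Delta_t+\dots+\Delta_{t-j}).$$
Minkowski's inequality and $\sum_j(j+1)\beta^j<\infty$ give $\sum_t|Z_t(g^t)|^2\le c$.

By (5) and the optimality of $h^t$,
$$\mu\|h^t-g^t\|^2\le J_t(h^t)-V_t\le J_t(g^t)-V_t\le c|Z_t(g^t)|^2. \tag{7}$$
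So $\sum_t\|h^t-g^t\|^2\le c$, and the claims about $h^t$ follow from those about $g^t$.

Finally, $Z_{t+i}(h^t)=Z_t(h^t)A^i$, which gives
$$\Sigma_t^{\rm cf}-\Sigma_\infty(h^t)=Z_t(h^t)(\Sigma_0^--\Pi)Z_t(h^t)^\top.$$
This tends to zero because $|Z_t(h^t)|\le|Z_t(g^t)|+c\|h^t-g^t\|$. Continuity of $\Sigma_\infty$ on $\mathcal H$ completes the proof. ∎

## Appendix B. Proofs of §4

The first lemma averages the constraints over the times at which a chosen noise pattern occurs. Its conclusion holds simultaneously for all $h$.

**Lemma 2.** Let $t\ge4$, $1\le M\le\sqrt t$ and $\varepsilon\in(0,1]$. Let $\phi$ be a $\{0,1\}$-valued Borel function, and put $\phi_s=\phi(\omega_s,\dots,\omega_{s-M+1})$ for $s\ge M$. Suppose that $p=\mathbb P(\phi_s=1)>0$, and let $\Omega^\phi=\mathbb E[\Omega_s\mid\phi_s=1]$. Outside an event of probability at most
$$\frac{c}{\varepsilon^2p\log t}\Big(1+\frac{M^2}{p\sqrt t}\Big),$$
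every $h\in\mathcal H$ satisfying (4) for $\sqrt t\le s\le t$ obeys
$$\operatorname{dist}(T_h\Omega^\phi,\mathcal X)\le c\varepsilon\|h\|+c\beta^{\sqrt t}.$$
The constants do not depend on $M$, $\phi$ or $\varepsilon$.

*Proof.* The sequence $\Omega^\phi$ does not depend on $s$, and its entries with index $i\ge M$ vanish. With sums over $\sqrt t\le s\le t$, put
$$\Lambda=\sum\frac1s,\qquad N=\sum\frac{\phi_s}s,\qquad S=\sum\frac{\phi_s}s(\Omega_s-\Omega^\phi).$$

For $i\ge M$, the vectors $\phi_s\omega_{s-i}$ are orthogonal in $L^2$. Indeed, for $s<s'$, the centered vector $\omega_{s-i}$ is independent of $(\phi_s,\phi_{s'},\omega_{s'-i})$. Each of these vectors has second moment at most $cp$ and vanishes when $i>s$. Hence
$$\sum_{i\ge M}\mathbb E|S_i|^2\le cp\sum\frac{s}{s^2}=cp\Lambda.$$

For $i<M$, the vectors $\phi_s(\omega_{s-i}-\Omega_i^\phi)$ are centered, have bounded second moments, and are independent when $|s-s'|\ge M$. These entries contribute at most $cM^2\Lambda/\sqrt t$ to $\mathbb E\|S\|^2$. Likewise, $\mathbb EN=p\Lambda$ and $\operatorname{Var}N\le2Mp\Lambda/\sqrt t$.

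Since $\Lambda$ is of order $\log t$, Chebyshev's inequality gives $N\ge p\Lambda/2$ and $\|S\|\le\varepsilon N$ outside an event of the stated probability. Averaging (4) with the weights $\phi_s/(sN)$ and using (3), we obtain
$$\sum\frac{\phi_s}{sN}\bar x_s+T_h\Omega^\phi+T_h(S/N)\in\mathcal X.$$
The first term is at most $c\beta^{\sqrt t}$ in norm, and the last is at most $c\varepsilon\|h\|$. ∎

The second lemma constructs a small filter with approximately prescribed output. Let $I_k=\{2^k,\dots,2^{k+1}-1\}$. For an $\mathbb R^d$-valued sequence $e$ supported in $[2,t]$, let $e^k=e\mathbf 1_{I_k}$. For a real sequence $a$, define
$$D(e)=\sum_{k\ge1}2^{1-k}\|e^k\|^2,\qquad G_s(e,a)=\sum_{k\ge1}4^{1-k}\sum_{j\in I_{k-1}}|(e^k*a)_{s+j}|^2.$$

**Lemma 3.** Let $e$ and $a$ be deterministic, let $\sigma>0$, and let $(\xi_j)_{j\ge0}$ be independent standard normal variables. The sequence
$$\rho_i=\sigma^{-1}\sum_{k\ge1}2^{1-k}\sum_{j\in I_{k-1}}e^k_{i+j}\,\xi_j$$
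is supported in $[1,t]$ and satisfies $\mathbb E\|\rho\|^2=\sigma^{-2}D(e)$. For all $s\ge0$ and $m\ge2$,
$$\big\|(\rho*(a+\sigma\xi))_s-e_s\big\|_m\le m\big(\sigma^{-2}G_s(e,a)+2D(e)\big)^{1/2}.$$

*Proof.* The first two claims follow because $I_{k-1}$ precedes $I_k$ and has $2^{k-1}$ elements. Expanding the convolution gives
$$(\rho*(a+\sigma\xi))_s=\sum_k2^{1-k}\sum_{j\in I_{k-1}}\Big[\sigma^{-1}(e^k*a)_{s+j}\,\xi_j+\sum_{l\ge0}e^k_{s+j-l}\,\xi_j\xi_l\Big].$$
The linear part has second moment $\sigma^{-2}G_s(e,a)$. The quadratic part has mean $\sum_ke^k_s=e_s$, from the terms $l=j$. Its squared coefficients sum to at most $D(e)$, so its total variance is at most $2D(e)$. The two parts are orthogonal.

A polynomial $X$ of degree at most two in Gaussian variables satisfies $\|X\|_m\le(m-1)\|X\|_2$ [16, Chapter 5]. Applying this to each coordinate and using Minkowski's inequality proves the bound. ∎

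*Proof of Theorem 1.* Fix $M$, $\phi$ and $\varepsilon$. The exceptional probability in Lemma 2 tends to zero, so almost surely its conclusion holds for infinitely many $t$. Let $\varepsilon\to0$ along a sequence. Almost surely, $T_h\Omega^\phi\in\mathcal X$ for all $h\in\mathcal K_\infty$.

Apply this for every $M$ to the countably many indicators of products of rational open balls that have positive probability. The resulting $\Omega^\phi$ approximate every sequence of length $M$ with entries in the support of $\omega_1$. Since $T_h$ is linear and continuous and $\mathcal X$ is closed and convex, $T_h\Omega\in\mathcal X$ for all $\Omega\in(\mathcal W\times\mathcal V)^M$, extended by zeros. Thus $\mathcal K_\infty\subseteq\mathcal K_{\rm rob}$.

For (i), take $\Omega$ with the single nonzero entry $(0,\mathsf v)$ in position $i$. Every $h\in\mathcal K_{\rm rob}$ then satisfies $h_i\mathbb R^q\subseteq\mathcal X$, and hence $h=\pi h$. Conversely, $\mathcal X+\mathcal L=\mathcal X$, so $h=\pi h$ implies $h\in\mathcal K_\infty$. Therefore $\mathcal K_\infty=\{h:h=\pi h\}$.

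For each vector $z$, the quantity $z^\top\Sigma_\infty(h)z$ depends only on $z^\top h$ and is minimized by $z^\top h^{\rm kf}$. Summing over orthonormal bases of $\mathcal L$ and $\mathcal L^\perp$ gives $h^\infty=\pi h^{\rm kf}$ and the stated cost.

In (ii), $\bar x_s=0$ and all entries of every $\Omega_s$ lie in $\mathcal W\times\mathcal V$. Hence also $\mathcal K_{\rm rob}\subseteq\mathcal K_\infty$. Lemma 1 completes both parts. ∎

*Proof of Theorem 2.* Fix $M\ge1$. For $t\ge n+M$, consider the estimate $\tilde x_t=\bar x_t+(h^{t-M}*\nu)_t$, which uses delayed weights. Its error is
$$x_t-\tilde x_t=\sum_{i=0}^t\big[Z_i(h^{t-M}),\ -h_i^{t-M}\big]\,\omega_{t-i}.$$
The coefficients are bounded functions of $\omega_0,\dots,\omega_{t-M}$. Taking the conditional variance given these vectors yields
$$\mathbb E|x_t-\tilde x_t|^2\ge\mathbb E J^{[M]}(h^{t-M}),\qquad J^{[M]}(h):=\sum_{i<M}\operatorname{tr}(Z_iQZ_i^\top+h_iRh_i^\top). \tag{8}$$
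By Lemma 1 and bounded convergence, the lower bound tends to $\mathbb EJ^{[M]}(h^\infty)$.

Put $B_t=\|h^t-h^{t-M}\|^2$. Lemma 1 gives $\sum_tB_t\le cM^2$ on every path. Since $\|\Omega_t\|$ is nondecreasing, (3) gives
$$\frac1T\sum_{t=n+M}^T|\hat x_t^{\rm cf}-\tilde x_t|^2\le cM^2\frac{\|\Omega_{\lfloor\sqrt T\rfloor}\|^2}T+c\,\frac{\|\Omega_T\|^2}T\sum_{t>\sqrt T}B_t.$$
The first term has expectation $O(T^{-1/2})$. In the second, $\|\Omega_T\|^2/T$ converges in $L^1$ by the law of large numbers, while the sum is bounded and tends to zero on every path. So the expectation of the left side tends to zero.

Consequently, $\|\hat x_t^{\rm cf}-\tilde x_t\|_2$ exceeds any given positive number only on a set of density zero. Choose $M$ with $\mathbb EJ^{[M]}(h^\infty)>\mathbb EJ_\infty(h^\infty)-\varepsilon/2$. The first claim follows from (8) and the triangle inequality in $L^2$. The second then follows from Theorem 1(i). ∎

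*Proof of Theorem 3.* Replacing $(C,y,h_i)$ by $(R^{-1/2}C,R^{-1/2}y,h_iR^{1/2})$, we may assume that $R=I$. Put
$$L=\log t,\qquad \lambda=\sqrt{2\log L},\qquad \Gamma_i=A^i\Pi C^\top,\qquad U_i=(W^{1/2})^\dagger\Gamma_i,$$
where $\dagger$ denotes the pseudoinverse. Then $\Gamma_i=W^{1/2}U_i$ and $|U_i|\le c\beta^i$, and $\sum_iU_iU_i^\top$ is the orthogonal projector onto the range of $W$. With $F(h)=\sum_ih_iU_i^\top$, we have $\langle h,\Gamma\rangle=\operatorname{tr}(F(h)W^{1/2})$.

We use $\tilde J_t$, $g^t$ and $V_t$ from Appendix A. The linear term in the expansion of $J_\infty(h)$ is $-2\langle h,\Gamma\rangle$. Dropping the quadratic terms for the lower bound, we get
$$\operatorname{tr}\Pi-2\langle h,\Gamma\rangle-c\beta^t(1+\|h\|)\le\tilde J_t(h)\le\operatorname{tr}\Pi-2\langle h,\Gamma\rangle+c\|h\|^2. \tag{9}$$

Fix $\delta\in(0,1/4)$ and let $t$ be large. Constants may now depend on $\delta$. We say that an event holds *with high probability* (w.h.p.) if it fails with probability at most $cL^{-c'}$ for some constant $c'>0$.

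**Step 1: Upper bound on $\operatorname{tr}\Pi-V_t$.** Fix $z\in\mathbb B$. Let $M=\lceil L\rceil$ and $\theta_i=U_i^\top z$ for $i<M$, so that $\|\theta\|\le1$. If $\theta\ne0$, let $\phi_s$ be the indicator of
$$\sum_{i<M}\theta_i^\top\varsigma_{s-i}\ge(1-\delta)\lambda\|\theta\|.$$
The Gaussian tail estimate gives $p\ge L^{-(1-\delta)}$. The first $M$ entries of $\Omega^\phi$ are $(0,\lambda'\theta_i)$ for some $\lambda'\ge(1-\delta)\lambda$.

Lemma 2 with $\varepsilon=L^{-\delta/4}$ shows that w.h.p. $\lambda'\sum_{i<M}g_i^t\theta_i$ is within $o(1)$ of $\mathcal X$. Since $0$ is interior to $\mathcal X$ and $\lambda\beta^M\to0$, w.h.p.
$$(1-\delta)\lambda F(g^t)z\in(1+\delta)\mathcal X.$$
This also holds if $\theta=0$. Apply it to a fixed finite subset of $\mathbb B$ whose convex hull contains $(1-\delta)\mathbb B$. Then $(1-\delta)^2\lambda F(g^t)\mathbb B\subseteq(1+\delta)\mathcal X$. By (9) and the definition of $\kappa$, w.h.p.
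$$\lambda(\operatorname{tr}\Pi-V_t)\le\frac{2(1+\delta)\kappa}{(1-\delta)^2}+o(1). \tag{10}$$

**Step 2: A nearly feasible filter.** Let $F_*$ attain $\kappa$. From now on, $M$ is a fixed integer with $\sum_{i<M}\operatorname{tr}(F_*U_i\Gamma_i^\top)\ge\kappa-\delta$. Define
$$f_i=(1-2\delta)\lambda^{-1}F_*U_i\quad(i<M),\qquad f_i=0\quad(i\ge M).$$
Choose $\eta>0$ such that $(1-\delta)\mathcal X+5\eta\mathbb B\subseteq\mathcal X$ and $\bar x_s+5\eta\mathbb B\subseteq\mathcal X$ for all $s$. This is possible because $\hat x_0^-$, and hence every $\bar x_s$, lies in $\vartheta\mathcal X$ for one $\vartheta<1$.

On an enlarged probability space, split the measurement noise as
$$\varsigma_s=\varsigma_s'+(\sigma\xi_s+\tau\zeta_s)b,\qquad \tau=1/L.$$
Here $b\in\mathbb R^q$ is a fixed unit vector, and $\sigma\in(0,1/2)$ is a constant chosen in Step 4. The scalars $\xi_s,\zeta_s$ are standard normal, and $\varsigma_s'$ is centered Gaussian with covariance $I-(\sigma^2+\tau^2)bb^\top$. All are independent of one another and of the state. Put
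$$a_s'=b^\top\big(C(x_s-\bar x_s)+\varsigma_s'\big),\qquad a''=a'+\sigma\xi,\qquad a=a''+\tau\zeta=b^\top\nu.$$

Call $s$ *bad* if $|\sum_{i<M}U_i\varsigma'_{s-i}|>(1+\delta)\lambda$. This Gaussian vector has covariance at most $I$, so
$$\mathbb P(s\text{ is bad})\le c\lambda^dL^{-(1+\delta)^2}\le cL^{-1-2\delta}. \tag{11}$$
If $s$ is not bad, then $(f*\varsigma')_s\in(1-\delta)\mathcal X$. Let $e_s=(f*\varsigma')_s$ for bad $s\in[\sqrt L,t]$, and let $e_s=0$ otherwise.

W.h.p. no $s<\sqrt L$ is bad. Also, $(f*\varsigma')_s$ is Gaussian with covariance $O(\lambda^{-2})$. So w.h.p. its norm is at most $\eta$ at the finitely many $s$ with $|\bar x_s|>\eta$. It follows that w.h.p.
$$\bar x_s+(f*\varsigma')_s-e_s+4\eta\mathbb B\subseteq\mathcal X,\qquad 0\le s\le t. \tag{12}$$

**Step 3: Size of the violations.** We claim that, for each fixed $m\ge2$ and all $s$,
$$\|D(e)\|_{m/2}+\|G_s(e,a')\|_{m/2}\le c_mL^{-\delta}. \tag{13}$$
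Condition on the state trajectory, which is uniformly bounded, and put $p=L^{-1-\delta}$. By (11) and Hölder's inequality, $\mathbb E|e_u|^j+\mathbb E|e_ua_l'|^j\le c_jp$ for all $u,l$ and each $j\ge1$.

Rosenthal's inequalities [17] state that, for independent $X_u$,
$$\Big\|\sum(X_u-\mathbb EX_u)\Big\|_m^2+\Big\|\sum|X_u|^2\Big\|_{m/2}\le c_m\Big[\sum\mathbb E|X_u|^2+\Big(\sum\mathbb E|X_u|^m\Big)^{2/m}\Big].$$
Fix $l$ and consider $X_u=e_ua'_{l-u}$ for $u\in I_k$. Each term depends on at most $M+1$ of the vectors $\varsigma'_j$, and each such vector enters at most $M+1$ terms. Greedy colouring therefore splits the terms into at most $(M+1)^2$ classes, each consisting of independent terms. The same is true of the $e_u$.

Since $e_u$ is an odd function of $\varsigma'$, it is centered. So $\mathbb EX_u=0$ unless $u-M<l-u\le u$, which holds for at most $M$ values of $u$. Applying Rosenthal's inequalities to each class gives
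$$\|(e^k*a')_l\|_m^2+\Big\|\sum_{u\in I_k}|e_u|^2\Big\|_{m/2}\le c_m(1+p2^k).$$
Only blocks with $\sqrt L/2\le2^k\le t$ contribute. By Minkowski's inequality, the left side of (13) is at most
$$c_m\sum_k(2^{-k}+p)\le c_m(L^{-1/2}+pL).$$
This bound is uniform in the state trajectory and proves (13).

**Step 4: First correction.** Let $\rho'$ be the filter of Lemma 3 for $(e,a',\sigma,\xi)$. The lemma applies conditionally, because $\xi$ is independent of $(e,a')$. By (13), w.h.p. $\|\rho'\|\le L^{-\delta/4}$, and
$$\|e_s-(\rho'*a'')_s\|_m\le c_mL^{-\delta/2}. \tag{14}$$
Define the residual
$$r_s=\sigma((fb)*\xi)_s+e_s-(\rho'*a'')_s.$$
Its first term is Gaussian with covariance $O(\sigma^2/\lambda^2)$. Fix $\sigma$ so small that this term exceeds $\eta/2$ in norm with probability at most $cL^{-20}$. Taking $m\ge40/\delta$ in (14) then gives $\mathbb P(|r_s|>\eta)\le cL^{-20}$.

Let $e_s'=r_s\mathbf 1\{|r_s|>\eta\}$ for $2\le s\le t$, and let $e_s'=0$ otherwise. Since $\|r_s\|_4\le c$, the Cauchy–Schwarz inequality gives $\mathbb E|e_s'|^2\le cL^{-10}$. Hence $\mathbb ED(e')\le cL^{-9}$, and w.h.p.
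$$D(e')\le L^{-8},\qquad \max_{0\le s\le t}|r_s-e_s'|\le\eta. \tag{15}$$

**Step 5: Second correction.** For real numbers $\gamma_l$, the sum $\sum_l\gamma_la_l''$ is a linear combination of independent centered vectors, each bounded or Gaussian. By stability of $A$, its squared coefficients sum to at most $c\|\gamma\|^2$. Hoeffding's bound therefore gives
$$\mathbb P\Big(\Big|\sum_l\gamma_la_l''\Big|>x\|\gamma\|\Big)\le2\exp(-x^2/c).$$
Take a union bound over the $O(t^2)$ integer intervals $I\subseteq[0,t]$ and over $O(t)$ frequencies with spacing at most $1/t$. Bernstein's inequality for trigonometric polynomials extends the bound to all frequencies, at the cost of a factor two. Thus w.h.p.
$$\sup_\psi\Big|\sum_{l\in I}a_l''\exp(\mathrm il\psi)\Big|^2\le cL|I|\qquad\text{for all such }I.$$
For $s\le t$, the $k$th term of $G_s(e',a'')$ involves only those $a_l''$ with $s-2^{k+1}<l<s$. Parseval's identity and (15) now give
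$$G_s(e',a'')\le cL\,D(e')\le cL^{-7}.$$

Condition on everything except $\zeta$, and work on the events obtained so far. Let $\rho''$ be the filter of Lemma 3 for $(e',a'',\tau,\zeta)$. Then $\mathbb E\|\rho''\|^2\le L^{-6}$. With $m=L$, the lemma gives
$$\|e_s'-(\rho''*a)_s\|_L\le cL^{-3/2}.$$
By Markov's inequality, this difference exceeds $\eta$ in norm with probability at most $(cL^{-3/2}/\eta)^L\le t^{-2}$. The same bound $t^{-2}$ holds for $\tau((fb-\rho')*\zeta)_s$, which is conditionally centered Gaussian with covariance $O(L^{-2})$. Hence w.h.p. $\|\rho''\|\le L^{-2}$ and, for all $s\le t$,
$$|e_s'-(\rho''*a)_s|\le\eta,\qquad |\tau((fb-\rho')*\zeta)_s|\le\eta. \tag{16}$$

**Step 6: Lower bound on $\operatorname{tr}\Pi-V_t$.** The filter $h=f-(\rho'+\rho'')b^\top$ is supported in $[0,t]$. Substituting the definitions gives
$$\begin{aligned}\bar x_s+(h*\nu)_s={}&\big[\bar x_s+(f*\varsigma')_s-e_s\big]+(f*C(x-\bar x))_s+(r_s-e_s')\\&+\big(e_s'-(\rho''*a)_s\big)+\tau((fb-\rho')*\zeta)_s.\end{aligned}$$
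The second term is $O(1/\lambda)$ uniformly in $s$, because the state is bounded. The last three terms are bounded by (15) and (16). By (12), $h\in\mathcal K_t$ w.h.p. The correction uses unobserved variables, which is harmless because we need only the existence of a feasible point.

On the same event, $\|h-f\|=o(1/\lambda)$ and $\|h\|=O(1/\lambda)$. So (9) gives, w.h.p.,
$$\lambda(\operatorname{tr}\Pi-V_t)\ge2(1-2\delta)(\kappa-\delta)-o(1). \tag{17}$$

**Step 7: Almost sure convergence.** The failure probabilities in (10) and (17) are summable along $t_j=\lceil\exp(\exp j)\rceil$. The ratio of successive values of $\lambda$ along this sequence tends to one, and $\operatorname{tr}\Pi-V_t$ is nonnegative and nonincreasing. The Borel–Cantelli lemma, followed by $\delta\to0$ along a sequence, gives
$$\lambda(\operatorname{tr}\Pi-V_t)\to2\kappa\qquad\text{almost surely}.$$
In particular, $V_t-V_{\lfloor t/2\rfloor}=o(1/\lambda)$.

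Split the sum defining $Z_t(g^t)$ at $\lfloor t/2\rfloor$. Then (7) and (6) yield
$$0\le\operatorname{tr}\Sigma_t^{\rm cf}-V_t\le c|Z_t(g^t)|^2\le c\beta^t+c\|g^t-g^{\lfloor t/2\rfloor}\|^2=o(1/\lambda).$$
This proves the theorem. ∎

## References

[1] P. K. Mishra, G. Chowdhary and P. G. Mehta, "Minimum variance constrained estimator," *Automatica*, 2022; arXiv:2101.05941.

[2] C. V. Rao, J. B. Rawlings and J. H. Lee, "Constrained linear state estimation—a moving horizon approach," *Automatica*, vol. 37, 2001.

[3] D. A. Allan and J. B. Rawlings, "Robust stability of full information estimation," *SIAM J. Control Optim.*, vol. 59, 2021.

[4] S. Knüfer and M. A. Müller, "Nonlinear full information and moving horizon estimation: Robust global asymptotic stability," *Automatica*, vol. 150, 2023.

[5] N. Gupta and R. Hauser, "Kalman filtering with equality and inequality state constraints," arXiv:0709.2791, 2007.

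[6] G. Calafiore and M. C. Campi, "Uncertain convex programs: Randomized solutions and confidence levels," *Math. Program.*, vol. 102, 2005.

[7] F. A. Ramponi, "Consistency of the scenario approach," *SIAM J. Optim.*, vol. 28, 2018.

[8] P. Pérez-Aros, "Ergodic approach to robust optimization and infinite programming problems," arXiv:1902.10325, 2019.

[9] C. Geiersbach and J. Milz, "Sample-based consistency in infinite-dimensional conic-constrained stochastic optimization," arXiv:2507.06982, 2025.

[10] F. Lauer, "Uniform risk bounds for learning with dependent data sequences," arXiv:2303.11650, 2023.

[11] P. G. Voulgaris, "Optimal $H_2/\ell_1$ control via duality theory," *IEEE Trans. Automat. Control*, vol. 40, 1995.

[12] V. Goodman, "Characteristics of normal samples," *Ann. Probab.*, vol. 16, 1988.

[13] Yu. Davydov, "On convex hull of Gaussian samples," arXiv:1004.4908, 2010.

[14] Y. Lyubarskii and R. Vershynin, "Uncertainty principles and vector quantization," *IEEE Trans. Inform. Theory*, vol. 56, 2010.

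[15] M. Ajtai, J. Komlós and E. Szemerédi, "Largest random component of a $k$-cube," *Combinatorica*, vol. 2, 1982.

[16] S. Janson, *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[17] H. P. Rosenthal, "On the subspaces of $L^p$ $(p>2)$ spanned by sequences of independent random variables," *Israel J. Math.*, vol. 8, 1970.
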